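# COMBINING FORECASTS FOR ALL SYMMETRIC TARGET CLASSES AT ONCE: THE COST OF EXACT MINIMAX ADAPTATION

Claude

*Autonomous unpublished manuscript*

The price of a class of combining weights is the smallest worst-case excess risk with which one can compete with its best member. Existing multipurpose methods match the prices of certain standard classes up to constant factors. We show that one procedure matches, with factor one and a small additive cost, the price of every class of weights in the $\ell_1$ unit ball that is invariant under relabeling the forecasters.

Suppose that the $M$ forecasts are bounded by 1, the conditional means are bounded by a constant $A>1$ and otherwise arbitrary, the errors are conditionally Gaussian with bounded variances, and $\log(3M)\le n^{1/14}$. For large horizons $n$, the smallest possible additive cost is of order $(M/n)\log(en/M^4)$ when $M\le n^{1/4}$ and of order $n^{-3/4}$ otherwise. The procedure is therefore asymptotically exactly minimax for all such classes whose effective dimension is of larger order than $n^{1/4}$, and the exponent $1/4$ cannot be lowered. A bound of order $n^{-3/4}$, up to a power of $\log M$, holds for any collection of processes with bounded forecasts, bounded conditional means, and sub-Gaussian errors. The procedures depend on the horizon and on the collection of processes, and they are not computationally efficient.

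## 1. INTRODUCTION

Anyone who combines forecasts has to decide what to aim at. One may aim at the best single forecast, at the best weighted average (Bates and Granger, 1969), or at the best simple average of a subset of the forecasts (Diebold and Shin, 2019). One may also cap the weights or keep them close to equality. A more ambitious aim offers a smaller ideal risk, but it takes more data to approach.

Yang (2004) made this trade-off precise. He called a collection of combinations a *target class*, and he defined its *price* as the minimax regret relative to its best member. He then built a procedure that performs, in rate, as well as the best of three strategies: combining for adaptation, combining for improvement, and sparse combining. The hope behind this construction is that the user need not choose a target at all.

Results on rates fulfill that hope only in part. They allow the multipurpose method to pay several times the price that a specialized method pays, and they cover a short list of targets. In this paper, we ask whether one procedure can pay the price itself, for every target that treats the forecasters symmetrically.

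For weights in the $\ell_1$ unit ball, and under the conditions given in Section 2, it can, up to an additive term of order at most $n^{-3/4}$. For comparison, the price of the ball is at least of order $n^{-1/2}$ when $M\ge\sqrt n$. For Gaussian errors we also determine the exact order of the smallest possible additive term. The upper bound is proved without calculating the prices.

### 1.1. Setup of the Problem

At time $i=1,\dots,n$ we receive a vector of forecasts $f_i=(f_{1,i},\dots,f_{M,i})$, issue a forecast $\hat y_i$, and then observe $Y_i$. An *environment* $P$ is a joint law for these forecasts and outcomes, together with a filtration $(\mathcal F_i)$. The field $\mathcal F_i$ contains $f_1,Y_1,\dots,Y_{i-1},f_i$ and possibly outside information. Write $m_i=E(Y_i\mid\mathcal F_i)$ and $e_i=Y_i-m_i$. We fix a nonempty collection $\mathcal P$ of environments and assume the following throughout.

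**Condition 1.** There are constants $A>0$ and $\sigma\ge0$ such that, under every $P\in\mathcal P$, almost surely,

$$|f_{j,i}|\le1,\qquad |m_i|\le A,\qquad E(e^{te_i}\mid\mathcal F_i)\le e^{\sigma^2t^2/2}\quad(t\in\mathbb R).$$

The forecasts may depend on each other and on the past in any way. No combination of them is assumed to be correct.

A *procedure* $\delta$ gives $\hat y_i$ as a measurable function of $f_1,Y_1,\dots,Y_{i-1},f_i$. Its risk is

$$R(\delta;P)=\frac1n\sum_{i=1}^nE(m_i-\hat y_i)^2 .$$

For $\theta\in\mathbb R^M$, we write $R(\theta;P)$ for the risk of the forecasts $\theta\cdot f_i$.

Our main example is the *Gaussian collection* $\mathcal G$. It consists of all environments with $|f_{j,i}|\le1$ and $|m_i|\le A$ in which $e_i$, given $\mathcal F_i$, is normal with an unknown variance in $[0,\sigma^2]$. When $\sigma=0$, this is the problem of predicting arbitrary sequences of outcomes in $[-A,A]$.

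Let $B(r)=\{\theta:\|\theta\|_1\le r\}$, $B=B(1)$, $J=\log(3M)$, and $\nu=A^2+\sigma^2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $A$ and $\sigma$ and may change from line to line.

### 1.2. Target Classes and Their Prices

**DEFINITION 1.** *The regret of $\delta$ for a nonempty class $\Theta\subset\mathbb R^M$ and the price of $\Theta$ are*

$$\mathrm{Reg}(\delta;\Theta)=\sup_{P\in\mathcal P}\,\sup_{\theta\in\Theta}\{R(\delta;P)-R(\theta;P)\}_+,\qquad V(\Theta)=\inf_\delta\mathrm{Reg}(\delta;\Theta).$$

The positive part has no effect if some member of $\Theta$ gives the true conditional mean in some environment of $\mathcal P$.

Let $O(\theta)$, the *orbit* of $\theta$, be the set of vectors obtained by permuting its coordinates. We call $\Theta$ *symmetric* if it contains the orbit of each of its members. Such a class expresses an opinion about the pattern of the weights, but none about which forecaster should receive which weight.

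*Example 1.* The coordinate vectors, the ball $B$, and the vectors in $B$ with at most $L$ nonzero coordinates are symmetric classes. They correspond to Yang's three strategies.

*Example 2.* So are the simplex, the $\ell_q$ balls, the simple averages of $L$ forecasts, the convex weights subject to a common cap or an entropy constraint, and all unions and nonempty intersections of these.

**DEFINITION 2.** *The cost of exact adaptation is*

$$\Gamma_n(M)=\inf_\delta\ \sup_{\Theta\subset B\ \mathrm{symmetric}}\{\mathrm{Reg}(\delta;\Theta)-V(\Theta)\}.$$

Thus $V(\Theta)$ is what we pay for not knowing the best weights, and $\Gamma_n(M)$ is what we pay in addition for not committing to a target. Some restriction on the classes is necessary. Every singleton has price zero, so adaptation to all subsets of $B$ would cost the whole of $V(B)$.

### 1.3. Earlier Work

In Yang (2004, Proposition 2), a constant multiplies both the ideal risk and the penalty. Tsybakov (2003) found the optimal rates for the basic classes in regression, and Bunea, Tsybakov, and Wegkamp (2007) nearly attained them with one estimator. Rigollet and Tsybakov (2011) and Dai, Rigollet, Xia, and Zhang (2014) obtained universal aggregation with factor one on the ideal risk. Wang, Paterlini, Gao, and Yang (2014) treated sparse $\ell_q$ hulls, and Peng (2026) studied optimal rates for affine estimators. For sequential prediction, see Gerchinovitz (2013), Gerchinovitz and Yu (2014), and Rakhlin and Sridharan (2014). In these results the remainder matches the price only up to a constant or logarithmic factor. Koolen (2013) and Foster, Rakhlin, and Sridharan (2015) ask which comparator-dependent regret bounds are attainable. Our Corollary 1 answers that question for symmetric bounds in the present setting, up to the additive cost.

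Adaptation with the exact asymptotic constant is known for particular families of parameter sets in correctly specified Gaussian models (Efromovich and Pinsker, 1984; Abramovich, Benjamini, Donoho, and Johnstone, 2006; Jiang and Zhang, 2009; Su and Candès, 2016). For a short list of classes, it also follows at once by combining their minimax procedures. The difficulty here is that the symmetric classes form a very large family, with no known formula for their prices.

Several ideas that we use come from elsewhere. Comparison with an oracle that knows the orbit belongs to compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009; Liang and Han, 2025). The fact that unlabeled objects are few is central to the compression of patterns (Orlitsky, Santhanam, and Zhang, 2004). We use Maurey's sampling argument (Pisier, 1981), the entropy bound of Bronshtein (1976), and a rounding by pairwise exchanges in the spirit of Chekuri, Vondrák, and Zenklusen (2010). Our Lemma 1 is a version of the aggregating algorithm (Vovk, 1990; Audibert, 2009), proved by a supermartingale argument as in Chernov, Kalnishkan, Zhdanov, and Vovk (2010).

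Section 2 contains the main results. Section 3 treats arbitrary collections of environments, unconstrained weights, and regression. Section 4 concludes, and the Appendix gives the proofs.

## 2. ATTAINING ALL THE PRICES WITH ONE PROCEDURE

### 2.1. A Risk Bound

Let $p(\theta)=V(O(\theta))$. This is the price of combining when the values of the weights are given and only their assignment to the forecasters is unknown. For real $n\ge1$, define

$$\varphi_n(M)=\begin{cases}\dfrac Mn\log\dfrac{en}{M^4},&M\le n^{1/4},\\[2mm] n^{-3/4},&M>n^{1/4}.\end{cases}$$

Note that $\varphi_n(M)\le4n^{-3/4}$.

**Condition 2.** $A>1$, and for all $t>0$ and $w\in B(At)$, the collection $\mathcal P$ is closed under replacing each $Y_i$ by $(Y_i-w\cdot f_i)/(1+t)$, with the forecasts and the filtration unchanged.

This transformation preserves the bound $|m_i|\le A$ and shrinks the errors. Hence, for $A>1$, Condition 2 holds for $\mathcal G$ and for the collection of all environments that satisfy Condition 1. It continues to hold under any restriction on the joint law of the forecasts alone. For instance, one may fix the sequence $f_1,\dots,f_n$, and the prices are then those of that particular design.

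**THEOREM 1.** *Assume Conditions 1 and 2 and $J\le n^{1/14}$. There is a procedure $\delta^*$ such that, for every $P\in\mathcal P$,*

$$R(\delta^*;P)\le\inf_{\theta\in B}\{R(\theta;P)+p(\theta)\}+C\varphi_n(M).\tag{1}$$

*Consequently, for all symmetric $\Theta\subset B$ simultaneously,*

$$\mathrm{Reg}(\delta^*;\Theta)\le V(\Theta)+C\varphi_n(M).\tag{2}$$

*If $\Theta$ is also convex, the last term in (2) may be replaced by $Cn^{-5/6}J^{7/6}$.*

Call a penalty $q:B\to[0,\infty]$ *attainable* if some procedure $\delta$ satisfies

$$R(\delta;P)\le\inf_{\theta\in B}\{R(\theta;P)+q(\theta)\}\quad\text{for all }P\in\mathcal P.$$

If $q$ is attainable and constant on orbits, then $q\ge p$ by the definition of $p$. Inequality (1) therefore has the following consequence.

**COROLLARY 1.** *Under the conditions of Theorem 1, the single procedure $\delta^*$ attains $q+C\varphi_n(M)$ for every attainable permutation-invariant penalty $q$. Moreover, every symmetric $\Theta\subset B$ satisfies*

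$$\sup_{\theta\in\Theta}p(\theta)\le V(\Theta)\le\sup_{\theta\in\Theta}p(\theta)+C\varphi_n(M).$$

**Remarks.**

1. Up to the additive term, there is a best symmetric oracle inequality, and its penalty is $p$. One might have expected that an optimal guarantee for sparse weights must be bought with a substantially worse guarantee for diffuse weights. The corollary limits every such trade-off to $C\varphi_n(M)$.
2. The second assertion identifies the source of the price. Up to the same term, all of it comes from deciding which forecaster receives which weight.
3. By Lemma 1, $\delta^*$ can be merged with any other procedure at a cost of $2\nu(\log2)/n$. Thus one can also retain a regret of order $J/n$ for the best single forecast, and of order $1/n$ for the simple average.

### 2.2. The Combining Method

A direct approach would cover the orbits to $\ell_1$ accuracy $\eta$ and combine the minimax procedures of the covering orbits. Ignoring logarithms, such a cover has log size of order $1/\eta$, and an error $\eta$ in the weights can change the risk by order $\eta$. The resulting bound is about $n^{-1/2}$, which is as large as the prices themselves. Our construction improves both parts of this calculation.

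1. *Group the orbits by partial sums.* We split the coordinates into dyadic blocks by magnitude. In each block we record approximately the sum of the $k$ largest entries, as a function of $k$. This function is concave, so accuracy $\eta$ needs a cover of log size only $\eta^{-1/2}$. Two vectors in one cell need not be within $\eta$ of each other, even after sorting. However, each is that close to the mean of a random rearrangement of the other, and the forecast of this rearrangement has small variance.
2. *Keep the cheapest orbit in each cell,* and take a nearly minimax procedure for it.
3. *Enlarge its reach.* We run copies of this procedure on slightly shifted and rescaled outcomes. Together they compete with the $\eta$-neighborhood of the orbit, at an extra cost of order $\eta\sqrt{J/n}+J/n$ instead of $\eta$.
4. *Combine all the copies for adaptation.*

The procedures in step 2 are used only as black boxes.

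### 2.3. Can the Cost Be Reduced?

For the Gaussian collection, the order of the additive term in (2) is the best possible.

**THEOREM 2.** *Assume Condition 1, $A\ge1$, and $\mathcal G\subset\mathcal P$. There is $n_0$, depending only on $A$ and $\sigma$, such that $\Gamma_n(M)\ge c\varphi_n(M)$ whenever $n\ge n_0$ and $J\le n^{1/14}$. In particular, for $\mathcal P=\mathcal G$ with $A>1$, in this range,*

$$c\,\varphi_n(M)\le\Gamma_n(M)\le C\,\varphi_n(M).$$

The price of combining for improvement changes its form at $M=\sqrt n$ and continues to grow slowly afterward (Yang, 2004, Section 3.1). The cost of exact adaptation changes its form at $M=n^{1/4}$. Its order then stays the same over the whole range of the theorem.

### 2.4. When Is the Cost Negligible?

Define the *effective dimension* of a class by

$$d_n(\Theta)=\sup_{\theta\in\Theta}\ \min_{a\in\mathbb R}\sum_{j=1}^M\min\{1,\sqrt n\,|\theta_j-a|\}.$$

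It counts the weights that differ from a common value by at least $n^{-1/2}$, and it counts smaller differences fractionally.

**THEOREM 3.** *Let $\mathcal P=\mathcal G$ with fixed $A>1$ and $\sigma\ge0$. Let $n\to\infty$ with $M=M_n$ and $J\le n^{1/14}$.*

1. *If $\Theta_n\subset B$ are symmetric and $d_n(\Theta_n)/n^{1/4}\to\infty$, then*
$$\mathrm{Reg}(\delta^*;\Theta_n)/V(\Theta_n)\to1.$$
2. *Fix $0<\beta<1/4$ and $\kappa>\beta$, and suppose that $n^\beta\le M\le n^\kappa$. There is $c'>0$, depending on $A,\sigma,\beta,\kappa$, such that the following holds for all large $n$. For every procedure $\delta$, some symmetric $\Theta\subset B$ with $d_n(\Theta)\le n^\beta$ has*
$$\mathrm{Reg}(\delta;\Theta)>(1+c')V(\Theta).$$

When $M/n^{1/4}\to\infty$, part 1 covers the simplex and the $\ell_q$ unit balls for fixed $1/2<q\le1$. If $L/n^{1/4}\to\infty$ and $L\le M/2$, it also covers the $L$-sparse weights and the simple averages of $L$ forecasts. Any symmetric subset of $B$ that contains one of these classes is covered too. The procedure $\delta^*$ is the same in all cases.

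## 3. COMBINING IN OTHER SETTINGS

### 3.1. Arbitrary Environments and Unconstrained Weights

Knowledge about the conditional mean, such as a parametric model for it, can lower the prices and can violate Condition 2. The next result allows any such knowledge. It also drops the constraints on the weights and on $M$.

**THEOREM 4.** *Assume only Condition 1. For all $n,M\ge1$ there is a procedure $\delta^{**}$ such that, for all $P\in\mathcal P$ and all $\theta\in\mathbb R^M$,*

$$R(\delta^{**};P)\le R(\theta;P)+p(\theta)+C(1+\|\theta\|_1)^{1/2}\,n^{-3/4}J^{13/12}.$$

*In particular, $\Gamma_n(M)\le Cn^{-3/4}J^{13/12}$.*

Here step 3 of the construction is replaced. The procedure for an orbit is mixed with a small proportion of a procedure that combines for improvement.

### 3.2. Combining for Regression

Suppose that under each $P\in\mathcal P$ the pairs $(f_i,Y_i)$, $i\ge1$, are independent and identically distributed, with $m_i=m(f_i)$. An estimator $\hat g$ has risk $E(m(f)-\hat g(f))^2$, where $f$ is a new draw. Define regret with this risk, and let $V_n^\circ(\Theta)$ be the price for estimators based on $n$ pairs.

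**PROPOSITION 1.** *In this setting, assume Condition 1 and let $1\le k\le n$. One estimator based on $n+k$ pairs has regret at most*

$$V_n^\circ(\Theta)+Cn^{1/4}J^{13/12}/k$$

*for every symmetric $\Theta\subset B$. If Condition 2 holds and $J\le n^{1/14}$, the last term may be replaced by $Cn\varphi_n(M)/k$.*

## 4. CONCLUDING REMARKS

Under the conditions of Theorem 1, choosing among symmetric target classes in the $\ell_1$ ball can improve a worst-case guarantee by at most a term of order $n^{-3/4}$. For the Gaussian collection, $\varphi_n(M)$ is the exact order of this term, and $n^{1/4}$ is the critical effective dimension for exact adaptation.

The results describe what is statistically possible. The procedures require $n$ and $\mathcal P$ to be known, and they call a very large number of nearly minimax procedures. We do not provide a practical algorithm.

We also leave three questions open. The first is the optimal cost for convex classes, for which Theorem 1 gives only an upper bound. The second is whether the logarithmic factor in Theorem 4 is needed. The third is to find an explicit formula for the optimal penalty $p$.

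## APPENDIX: PROOFS OF THE RESULTS

The proofs use Lemmas 1–5, which are stated and proved at the end. We omit $P$ from $R(\cdot\,;P)$ when it is fixed. If $\xi$ is a finitely supported random vector that is independent of the environment, expanding the square gives

$$E\,R(\xi)\le R(E\xi)+\sup_{f\in[-1,1]^M}\mathrm{Var}(\xi\cdot f).\tag{A.1}$$

**Proof of Theorem 1.**

*Step 1: Enlarging a class.* Let $\Theta\subset B$ and $0<\eta\le2$. We construct a list of at most $\exp(J+\eta\sqrt{nJ})$ procedures with the following property. For all $P\in\mathcal P$, $x\in\Theta$, and $w\in B(\eta)$, some member has risk at most

$$R(x+w;P)+V(\Theta)+C\eta\sqrt{J/n}.\tag{A.2}$$

Put $t=\eta/(A-1)$ and $k=\lceil\eta\sqrt{n/J}\rceil$. Let $G=G(At,k)$ be the set in Lemma 2, so that $\log|G|\le J+\eta\sqrt{nJ}$. Choose $\delta$ with $\mathrm{Reg}(\delta;\Theta)\le V(\Theta)+\eta\sqrt{J/n}$.

For $u\in G$, run $\delta$ on the outcomes $(Y_i-u\cdot f_i)/(1+t)$ and call its forecasts $\tilde y_i$. Let $\delta_u$ forecast $u\cdot f_i+(1+t)\tilde y_i$. The transformed environment $P_u$ is in $\mathcal P$ by Condition 2, so

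$$\begin{aligned}R(\delta_u;P)-R((1+t)x+u;P)&=(1+t)^2\{R(\delta;P_u)-R(x;P_u)\}\\&\le(1+t)^2\{V(\Theta)+\eta\sqrt{J/n}\}\\&\le V(\Theta)+C\eta\sqrt{J/n}.\end{aligned}\tag{A.3}$$

The last step uses $t\le C\eta$, $\eta\le2$, and the bound $V(\Theta)\le V(B)\le C\sqrt{J/n}$ of Lemma 2.

Now $x+w=(1+t)x+(w-tx)$, and $\|w-tx\|_1\le\eta+t=At$. By Lemma 2, some $u\in G$ has

$$R((1+t)x+u)\le R(x+w)+A^2t^2/k\le R(x+w)+C\eta\sqrt{J/n}.$$

Together with (A.3), this proves (A.2).

*Step 2: One list for all orbits.* Apply Lemma 5 with $N=n$ and $D=\sqrt{nJ}$. Because $J\le n^{1/14}$, we have $JD^{1/3}=n^{1/6}J^{7/6}\le n^{1/4}$. This term appears in the lemma only if $M>\sqrt{n/J}\ge n^{1/4}$, and then $n\varphi_n(M)=n^{1/4}$. Also, $1\le J\le2\min(M,n^{1/4})\le2n\varphi_n(M)$. The quantities $H,\gamma,\eta$ of the lemma therefore satisfy

$$H+n\gamma+\eta\sqrt{nJ}+J\le Cn\varphi_n(M).\tag{A.4}$$

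In each cell choose a representative $\theta'$ for which $p(\theta')$ is within $1/n$ of the infimum of $p$ over the cell. Apply Step 1 to each $O(\theta')$ and take the union of the lists. By (A.4), its log size is at most $Cn\varphi_n(M)$.

Fix $P\in\mathcal P$ and $\theta\in B$. Let $\theta'$ represent the cell of $\theta$, take $\xi$ from Lemma 5, and set $w=\theta-E\xi\in B(\eta)$. By (A.1), $E\,R(\xi+w)\le R(\theta)+\gamma$. Hence some $x\in O(\theta')$ has $R(x+w)\le R(\theta)+\gamma$. By (A.2) and (A.4), some member of the list has risk at most

$$R(\theta)+\gamma+p(\theta')+C\eta\sqrt{J/n}\le R(\theta)+p(\theta)+C\varphi_n(M).$$

Combining the list by Lemma 1 with uniform weights gives (1). If $\Theta$ is symmetric and $\theta\in\Theta$, then $p(\theta)\le V(\Theta)$. This gives (2).

*Step 3: Convex classes.* Apply Lemma 5 with $N=1$ and $D=\sqrt{nJ}$. Then $H+\eta\sqrt{nJ}+J\le Cn^{1/6}J^{7/6}$. In each cell choose $\theta'$ to minimize $V(\operatorname{conv}O(\theta'))$ to within $1/n$, and apply Step 1 to $\operatorname{conv}O(\theta')$.

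Every $\theta$ in the cell equals $E\xi+w$ with $E\xi\in\operatorname{conv}O(\theta')$ and $w\in B(\eta)$. By (A.2) and Lemma 1, the combined procedure has risk at most

$$R(\theta)+V(\operatorname{conv}O(\theta))+Cn^{-5/6}J^{7/6}.$$

A convex symmetric class that contains $\theta$ contains $\operatorname{conv}O(\theta)$, so this is the required bound. Finally, let $\delta^*$ combine this procedure with that of Step 2 by Lemma 1. The extra $2\nu(\log2)/n$ is absorbed in both bounds. ■

**Proof of Theorem 2.** Let $c_0=1/(256\pi e\nu)$, and let $K$ be an integer with $1\le K\le\min\{M,(c_0n)^{1/4}\}$. Put

$$\tau=\tfrac14\min\Big\{1,\sqrt{2\log(2n)/K}\Big\},\qquad a=A-\tau,\qquad\nu_0=\nu-2A\tau.$$

Because $\nu\ge A\ge1$, we have $\nu_0\ge\nu/2$.

*Step 1: The environments.* For $t\in\mathbb R$, consider the law of $a\varepsilon+\sigma^2t+\sigma Z$. Here $Z$ is standard normal, and $\varepsilon$ is an independent sign with $\Pr(\varepsilon=\pm1)\propto e^{\pm at}$. These laws form a natural exponential family with cumulant function

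$$\psi(t)=\log\cosh(at)+\sigma^2t^2/2.$$

Since $a>\tau$, each $\mu\in[-\tau,\tau]$ equals $\psi'(t)=a\tanh(at)+\sigma^2t$ for a unique $t$. Call the corresponding law $Q_\mu$. The two terms of $\psi'(t)$ have the same sign, so each is at most $\tau$ in absolute value. Hence $\psi''(t)\ge\sigma^2+a^2-\tau^2=\nu_0$ on this range.

The Kullback–Leibler divergence is the Bregman divergence of the convex conjugate of $\psi$, whose second derivative is $1/\psi''$. Thus

$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le\frac{(\mu-\mu')^2}{2\nu_0},\qquad|\mu|,|\mu'|\le\tau.\tag{A.5}$$

Draw a uniformly random $K$-subset $S$ of $\{1,\dots,M\}$. Let the $\theta_j$, $j\in S$, be independent and uniform on $[1/(8K),1/(4K)]$, and let the other coordinates be zero.

Under $P_\theta$ the periods are independent, $f_i$ is uniform on $\{-1,1\}^M$, and $Y_i$ given $f_i$ has law $Q_{\mu_i}$. Here $\mu_i$ is $\theta\cdot f_i$ truncated to $[-\tau,\tau]$. Treat the sign $\varepsilon_i$ as outside information. Then $m_i=a\varepsilon_i+\sigma^2t_i\in[-A,A]$ and $e_i=\sigma Z_i$, so $P_\theta\in\mathcal G$.

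We have $\|\theta\|_1\le1/4$ and $\|\theta\|_2^2\le1/(16K)$. If $\tau=1/4$, truncation never occurs. Otherwise, by Hoeffding's inequality, it has probability at most $2e^{-8K\tau^2}=1/n$ in each period. Because $\mu_i$ is the conditional mean of $m_i$ given what the procedure observes,

$$\begin{aligned}n\{R(\delta;P_\theta)-R(\theta;P_\theta)\}&=\sum_iE_\theta(\mu_i-\hat y_i)^2-\sum_iE_\theta(\mu_i-\theta\cdot f_i)^2\\&\ge\sum_iE_\theta(\mu_i-\hat y_i)^2-1.\end{aligned}$$

Truncating $\hat y_i$ to $[-\tau,\tau]$ can only decrease the last sum. Let $\mathcal D=(f_i,Y_i)_{i\le n}$. Let $\bar Q$ be the law of $\mathcal D$ when the $f_i$ are generated as before and $Y_i$ is drawn from $Q_{\hat y_i}$, with $\hat y_i$ truncated. The mutual information $I(\theta;\mathcal D)$ is at most the prior average of $\mathrm{KL}(P_\theta\|\bar Q)$, taken between the laws of $\mathcal D$. The chain rule and (A.5) give, on averaging over $\theta$,

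$$E\big[n\{R(\delta;P_\theta)-R(\theta;P_\theta)\}\big]\ge2\nu_0I(\theta;\mathcal D)-1.\tag{A.6}$$

*Step 2: The information.* Let $T_j=n^{-1}\sum_if_{j,i}Y_i$. Given $\theta$, its bias for $\theta_j$ is at most $1/n$. Each summand is a variable in $[-A,A]$ plus an independent $N(0,\sigma^2)$ variable. Hence $T_j-E_\theta T_j$ is sub-Gaussian with variance factor $\nu/n$, and $E_\theta(T_j-\theta_j)^2\le2\nu/n$. The normal law maximizes entropy for a given second moment, so

$$I(\theta;\mathcal D\mid S)\ge K\log\frac1{8K}-\frac K2\log\frac{4\pi e\nu}n=\frac K2\log\frac{c_0n}{K^2}.$$

For large $n$ we have $1/n\le1/(32K)$. The set $\{j:T_j>1/(16K)\}$ then differs from $S$ with probability at most

$$M\exp\{-n/(2048\nu K^2)\}\le\exp\{J-\sqrt n/(2048\nu)\}.$$

Since $J\le n^{1/14}$, Fano's inequality gives $I(S;\mathcal D)\ge\log\binom MK-1$ for large $n$.

Put $\ell=\log\binom MK+K\log K$, and note that $\ell\le KJ$. Adding the two information bounds gives

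$$I(\theta;\mathcal D)\ge\ell-1+\frac K2\log\frac{c_0n}{K^4}.\tag{A.7}$$

*Step 3: Subtracting the price.* The orbit of $\theta$ has at most $e^\ell$ members. Lemma 1 therefore gives

$$np(\theta)\le2\nu\ell\le2\nu KJ.\tag{A.8}$$

By (A.6)–(A.8), for every $\delta$ there is a $\theta\in B$ with $K$ nonzero coordinates such that

$$\begin{aligned}n\{\mathrm{Reg}(\delta;O(\theta))-p(\theta)\}&\ge\nu_0K\log\frac{c_0n}{K^4}-2\nu_0-1-4A\tau\ell\\&\ge\frac{\nu K}2\Big\{\log\frac{c_0n}{K^4}-6-8\tau J\Big\}.\end{aligned}\tag{A.9}$$

Take $K=\min(M,\lfloor c_1n^{1/4}\rfloor)$ for a small constant $c_1\le c_0^{1/4}$, and write $z=\log(n/K^4)\ge4\log(1/c_1)$. We claim that $8\tau J\le3+z/2$ for large $n$. There are three cases.

- If $M\le n^{1/8}$, then $z\ge\frac12\log n$ and $8\tau J\le2J\le3+\frac14\log n$.
- If $M>n^{1/8}$ and $K=M$, then $\tau J\le Cn^{-1/16}(\log n)^{3/2}\to0$.
- If $K=\lfloor c_1n^{1/4}\rfloor$, then $\tau J\le Cn^{1/14-1/8}\sqrt{\log n}\to0$.

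The expression in braces in (A.9) is thus at least $z/2+\log c_0-9$. This is at least $(z+1)/4$ if $c_1$ is small enough. We obtain

$$n\Gamma_n(M)\ge\frac\nu8K\log\frac{en}{K^4}\ge c\,n\varphi_n(M).$$

The upper bound for $\mathcal G$ is Theorem 1. ■

**Proof of Theorem 3.** For part 2, take $K=\lfloor n^\beta\rfloor$ in (A.9). Then $\tau J\to0$, so the right side is at least a positive multiple of $K\log n$. By (A.8), $np(\theta)$ is at most a multiple of $K\log n$. Since $d_n(O(\theta))\le K$, the class $O(\theta)$ has the required property.

For part 1, by (2) it suffices to prove that

$$p(\theta)\ge\frac{\lfloor d/4\rfloor}{32n},\qquad\text{where }\theta\in B\text{ and }d=d_n(\{\theta\}).\tag{A.10}$$

Sort $\theta$ in decreasing order. For $j\le M/2$, pair coordinate $j$ with coordinate $M+1-j$, and let $\Delta_j=\theta_j-\theta_{M+1-j}$. Both members of the pair are within $\Delta_j$ of the median, so $\sum_j\min(1,\sqrt n\Delta_j)\ge d/2$.

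Collect pairs into a group until its share of this sum first reaches 1, and repeat. Each completed group uses less than 2, and less than 1 is left over. We obtain $k\ge\lfloor d/4\rfloor$ groups, each with $s_g:=\sum_{j\in g}\Delta_j\ge n^{-1/2}$. Since $\sum_gs_g\le1$, we have $k\le\sqrt n$.

Let $x=1/(4\sqrt n)$, and let $\zeta_{g,i}$ be independent uniform signs. In each pair of group $g$, let the first member forecast $(x/s_g)\zeta_{g,i}$ and the second member forecast its negative. All other forecasts are zero. For $b\in\{-1,1\}^k$, exchange the weights within every pair of each group with $b_g=-1$. This gives $\theta^b\in O(\theta)$ with

$$\theta^b\cdot f_i=x\sum_gb_g\zeta_{g,i}\in[-1/4,1/4].$$

Under $P_b$, let the periods be independent and let $Y_i\in\{-1,1\}$ have this mean given $f_i$. Including $Y_i$ in the outside information shows that $P_b\in\mathcal G$.

If $b$ and $b'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is at most $n(2x)^2/(1-1/16)=4/15$. By Pinsker's inequality, their total variation distance is less than $1/2$.

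For a procedure with finite risks, let $\hat a_{g,i}$ be the conditional expectation of $\hat y_i\zeta_{g,i}$ given the data before period $i$. This function of the data does not depend on $b$. By Bessel's inequality,

$$R(\delta;P_b)-R(\theta^b;P_b)=\frac1n\sum_iE_b(\theta^b\cdot f_i-\hat y_i)^2\ge\frac1n\sum_i\sum_gE_b(xb_g-\hat a_{g,i})^2.$$

Average over $b$, pairing vectors that differ only in coordinate $g$. Since $(x-y)^2+(x+y)^2\ge2x^2$ for all $y$, each expectation has average at least $x^2/2$. Thus $p(\theta)\ge kx^2/2$, which proves (A.10). ■

**Proof of Theorem 4.** Fix $r\ge1$ and put

$$N=r^2n,\qquad U=N^{1/4}J^{13/12},\qquad\alpha=U/\sqrt{NJ}=N^{-1/4}J^{7/12}.$$

We first find a procedure whose risk is at most $R(\theta)+p(\theta)+CU/n$ for all $\theta\in B(r)$. If $\alpha\ge1$, then $V(B(r))\le C\sqrt{NJ}/n\le CU/n$ by Lemma 2, and this suffices.

Suppose that $\alpha<1$. Apply Lemma 5 with this $N$ and $D=N^{3/4}J^{1/4}$. Since $JD^{1/3}=U$, we have $H+N\gamma+D\eta\le CU$. It follows that

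$$\eta\le CN^{-1/2}J^{5/6},\qquad N\eta^2/\alpha\le CU,\qquad\eta/\alpha\le CN^{-1/4}J^{1/4}\le C.$$

Multiply the cells by $r$ to partition $B(r)$. In each cell choose $\theta'$ minimizing $p$ to within $1/n$, and choose $\delta'$ with $\mathrm{Reg}(\delta';O(\theta'))\le p(\theta')+1/n$. By Lemma 2, some procedure $\delta_0$ has regret at most $C\sqrt{NJ}/n$ for $B(r+r\eta/\alpha)$. Our list contains, for each cell, the procedure $(1-\alpha)\delta'+\alpha\delta_0$.

Fix $P$ and $\theta\in B(r)$. As in Step 2 of the proof of Theorem 1, there are $x\in O(\theta')$ and $w\in B(r\eta)$ with $R(x+w)\le R(\theta)+r^2\gamma$. Let $y=x+w/\alpha$, which lies in $B(r+r\eta/\alpha)$. Then $x+w=(1-\alpha)x+\alpha y$, and (A.1) gives

$$(1-\alpha)R(x)+\alpha R(y)\le R(x+w)+r^2\eta^2/\alpha.$$

By convexity of the risk, and because $p\ge0$,

$$\begin{aligned}R((1-\alpha)\delta'+\alpha\delta_0)&\le R(\theta)+r^2\gamma+\frac{r^2\eta^2}\alpha+p(\theta)+\frac2n+\frac{C\alpha\sqrt{NJ}}n\\&\le R(\theta)+p(\theta)+CU/n.\end{aligned}$$

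The list has log size $H\le CU$, so Lemma 1 gives the desired procedure.

Finally, combine the procedures for $r=2^s$, $s\ge0$, with weights $2^{-s-1}$. This adds $2\nu(s+1)(\log2)/n\le C\sqrt r/n$. For a given $\theta$, use the smallest such $r$ with $r\ge\|\theta\|_1$. ■

**Proof of Proposition 1.** Let $U=n^{1/4}J^{13/12}$ or $U=n\varphi_n(M)$, according to the case. The proof of Theorem 4 with $r=1$, or Steps 1 and 2 of the proof of Theorem 1, construct a list of log size at most $CU$. For each $P$ and $\theta\in B$, some member of it has risk at most $R(\theta)+p(\theta)+CU/n$.

The only properties of the risk used in constructing these lists are convexity, (A.1), the identity in (A.3), and the bound on $V(B(r))$. The first three hold equally for the regression risk. The last one follows by averaging the functions $f_i\mapsto\hat y_i$ used by a sequential procedure: by independence and Jensen's inequality, the regression risk of this average is at most the sequential risk.

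We thus obtain such a list of estimators from the first $n$ pairs, with $V_n^\circ(O(\theta))$ in place of $p(\theta)$. Conditionally on these pairs, apply Lemma 1 to the fitted functions over the next $k$ periods, and average in the same way. This adds at most $CU/k$ to the risk. ■

The first lemma provides the constant $2\nu$ on which the cancellation in (A.9) depends.

**LEMMA 1.** *Assume Condition 1. Given finitely or countably many procedures $\delta_l$ and positive weights $\omega_l$ summing to 1, there is a procedure $\delta$ such that, for all $l$ and all $P\in\mathcal P$,*

$$R(\delta;P)\le R(\delta_l;P)+\frac{2\nu\log(1/\omega_l)}n.$$

**Proof.** Let $\lambda=1/(2\nu)$, and let $g_{l,i}$ be the forecasts of $\delta_l$. At time $i$, let $W_l$ be probabilities proportional to $\omega_l\exp\{-\lambda\sum_{s<i}(Y_s-g_{l,s})^2\}$. For $m,z\in[-A,A]$, define

$$F(m,z)=\sum_lW_l\exp\{2\lambda(m-z)(g_{l,i}-z)-2\lambda^2A^2(g_{l,i}-z)^2\}.$$

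Each exponential is at most $e^2$, so $F$ is continuous. Hoeffding's lemma, applied to a variable in $\{-A,A\}$ with mean $z$, gives

$$\frac{A+z}{2A}F(A,z)+\frac{A-z}{2A}F(-A,z)\le1.\tag{A.11}$$

In particular, $F(A,A)\le1$ and $F(-A,-A)\le1$.

Let $\hat y_i$ be the smallest $z\in[-A,A]$ with $F(A,z)\le1$. By (A.11), $F(-A,z)\le1$ for all $z\in[-A,\hat y_i)$. Hence $F(-A,\hat y_i)\le1$, by continuity if $\hat y_i>-A$ and directly otherwise. Since $F$ is convex in $m$, we have $F(m,\hat y_i)\le1$ for all $|m|\le A$.

Now let

$$\Phi_i=\sum_l\omega_l\exp\Big\{\lambda\sum_{s\le i}\big[(Y_s-\hat y_s)^2-(Y_s-g_{l,s})^2\big]\Big\}.$$

We have $(Y-z)^2-(Y-g)^2=2(Y-z)(g-z)-(g-z)^2$ and $2\lambda^2\sigma^2-\lambda=-2\lambda^2A^2$. Condition 1 therefore gives

$$E(\Phi_i\mid\mathcal F_i)\le\Phi_{i-1}F(m_i,\hat y_i)\le\Phi_{i-1}.$$

Thus $E\Phi_n\le1$. If $R(\delta_l)$ is finite, keeping only the $l$th term and applying Jensen's inequality gives $\log\omega_l+\lambda n\{R(\delta)-R(\delta_l)\}\le0$. ■

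**LEMMA 2.** *For $\rho>0$ and an integer $k\ge1$, there is a set $G(\rho,k)\subset B(\rho)$ of size at most $e^{kJ}$ with the following property. For all $P\in\mathcal P$, $x\in\mathbb R^M$, and $w\in B(\rho)$, some $u\in G(\rho,k)$ satisfies*

$$R(x+u)\le R(x+w)+\rho^2/k.$$

*Moreover, $V(B(r))\le Cr\sqrt{J/n}$ for all $r\ge1$.*

**Proof.** Let $G(\rho,k)$ consist of the averages of $k$ vertices of $B(\rho)$, with repetition allowed. Write $w$ as the mean of a random vertex, average $k$ independent copies, and apply (A.1).

If $J\le n$, apply Lemma 1 to $G(r,k)$ with $k=\lceil r\sqrt{n/J}\rceil$. This gives $V(B(r))\le r^2/k+2\nu kJ/n\le Cr\sqrt{J/n}$. If $J>n$, use the forecast zero, whose risk is at most $A^2$. ■

The remaining lemmas construct the partition of $B$.

**LEMMA 3.** *If $x\in\mathbb R^L$ and $u\in\operatorname{conv}O(x)$, there is a random $\xi\in O(x)$ with $E\xi=u$ and*

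$$\mathrm{Var}(\xi\cdot f)\le2(\|x\|_2^2-\|u\|_2^2)\quad\text{for all }f\in[-1,1]^L.$$

**Proof.** By the theorems of Rado and of Hardy, Littlewood, and Pólya, every $u\in\operatorname{conv}O(x)$ is reached from $x$ by finitely many steps $y\mapsto y'=ty+(1-t)\pi y$, where $0\le t\le1$ and $\pi$ is a transposition (Marshall, Olkin, and Arnold, 2011, Section 2.B).

The claim holds for $u=x$. Suppose that $\xi$ works for $y$. Independently of $\xi$, let $\xi'$ equal $\xi$ with probability $t$ and $\pi\xi$ otherwise. Then $E\xi'=y'$ and

$$\mathrm{Var}(\xi'\cdot f)\le2(\|x\|_2^2-\|y\|_2^2)+t(1-t)\{(y-\pi y)\cdot f\}^2.$$

The vector $y-\pi y$ has at most two nonzero coordinates. The last term is therefore at most $2t(1-t)\|y-\pi y\|_2^2=2(\|y\|_2^2-\|y'\|_2^2)$. This completes the induction. ■

**LEMMA 4.** *For $0<\epsilon\le1$, the cube $[-1,1]^L$ has a finite partition with the following property. If $x$ and $x'$ lie in one cell, there is a random $\xi\in O(x')$ with*

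$$\|E\xi-x\|_1\le3L\epsilon,\qquad\sup_{f\in[-1,1]^L}\mathrm{Var}(\xi\cdot f)\le24L\epsilon.$$

*The logarithm of the number of cells is at most $C\epsilon^{-1/2}$. If $L^2\epsilon\le1$, it can be taken to be at most $3L\log\{e/(L^2\epsilon)\}$.*

**Proof.** Let $x^\downarrow$ be the decreasing rearrangement of $x$, and let $\Lambda_x(k)=\sum_{j\le k}x_j^\downarrow$. We choose cells within which

$$\max_{k\le L}|\Lambda_x(k)-\Lambda_{x'}(k)|\le L\epsilon.\tag{A.12}$$

The linear interpolant of $k/L\mapsto\Lambda_x(k)/L$ is concave, 1-Lipschitz, and bounded by 1 on $[0,1]$. By Bronshtein (1976), the set of all such functions is covered by $\exp(C\epsilon^{-1/2})$ balls of radius $\epsilon/2$ in the supremum norm. This gives the first count.

For the second count, define the cells by the integers $a_k=\lfloor\Lambda_x(k)/(L\epsilon)\rfloor$, with $a_0=0$. The differences $b_k=a_k-a_{k-1}$ satisfy $|b_k-x_k^\downarrow/(L\epsilon)|<1$, so $b_{k+1}\le b_k+1$. The integers $b_k-2k$ are thus strictly decreasing. They lie in a fixed set of at most $2/(L\epsilon)+2L+1\le5/(L\epsilon)$ integers. Counting its $L$-subsets gives at most $\{5e/(L^2\epsilon)\}^L$ cells, as required.

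Now assume (A.12). Summation by parts shows that every nonincreasing $g\in[-1,1]^L$ satisfies

$$|g\cdot(x^\downarrow-x'^\downarrow)|\le3L\epsilon.\tag{A.13}$$

By the minimax theorem and the rearrangement inequality,

$$\min_{u\in\operatorname{conv}O(x')}\|x-u\|_1=\max_{\|g\|_\infty\le1}\{g\cdot x-g^\downarrow\cdot x'^\downarrow\}\le3L\epsilon.$$

Let $u$ attain the minimum. Taking $g=(x^\downarrow+x'^\downarrow)/2$ in (A.13) gives $\|x'\|_2^2-\|x\|_2^2\le6L\epsilon$. Also, $\|x\|_2^2-\|u\|_2^2\le2\|x-u\|_1\le6L\epsilon$. Lemma 3, applied to $x'$ and $u$, gives $\xi$. ■

**LEMMA 5.** *Let $N,D\ge1$. There are a partition of $B$ into at most $e^H$ cells and numbers $0<\eta\le2$ and $\gamma>0$ with the following properties. If $\theta$ and $\theta'$ lie in one cell, there is a random $\xi\in O(\theta')$ with*

$$\|E\xi-\theta\|_1\le\eta,\qquad\sup_{f\in[-1,1]^M}\mathrm{Var}(\xi\cdot f)\le\gamma.$$

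*Moreover,*

$$H+N\gamma+D\eta\le C\big\{N\varphi_N(M)+JD^{1/3}\,\mathbf 1(MD>N)\big\}.$$

**Proof.** Rank the coordinates of $\theta$ by decreasing absolute value, breaking ties by index. For $0\le b\le\log_2M$, let block $b$ contain the ranks $j\le M$ with $2^b\le j<2^{b+1}$. It has $L_b\le2^b$ entries, each at most $2^{-b}$ in absolute value. Multiply the block by $2^b$ and apply Lemma 4 with

$$\epsilon_b=\min(2^b/t_b,\ t_b^{-2/3}),\qquad t_b=\max(N/2^b,\ D).$$

Put two vectors in the same cell if their corresponding blocks share a cell for every $b$.

For such $\theta$ and $\theta'$, take the random vectors of Lemma 4 independently across blocks. Multiply the $b$th of them by $2^{-b}$, and place it on the coordinates occupied by block $b$ of $\theta$. The resulting vector $\xi$ lies in $O(\theta')$. Since both $E\xi$ and $\theta$ lie in $B$, the required inequalities hold with

$$\eta=\min\Big(2,\ 3\sum_b\epsilon_b\Big),\qquad\gamma=24\sum_b2^{-b}\epsilon_b.$$

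Define

$$h_b=\begin{cases}2^b\log(et_b/8^b),&8^b\le t_b,\\ t_b^{1/3},&8^b>t_b.\end{cases}$$

Then $t_b\epsilon_b\le h_b\le3t_b^{1/3}$, so $N\gamma+D\eta\le27\sum_bh_b$.

Block $b$ contributes at most $Ch_b$ to $H$. If $8^b>t_b$, this is the first count in Lemma 4. If $8^b\le t_b$, then $L_b^2\epsilon_b\le1$, and it follows from the second count because

$$L_b\log\frac e{L_b^2\epsilon_b}=L_b\log\frac{et_b}{8^b}+2L_b\log\frac{2^b}{L_b}\le2h_b.$$

It remains to bound $\sum_bh_b$. Let $K=\min(M,N^{1/4})$, so that $N\varphi_N(M)=K\log(eN/K^4)$. The blocks fall into three groups.

Blocks with $N/2^b\ge D$ and $2^b\le N^{1/4}$ contribute at most

$$\sum_{2^b\le K}2^b\Big\{\log\frac{eN}{K^4}+4\log\frac K{2^b}\Big\}\le CN\varphi_N(M).$$

Blocks with $N/2^b\ge D$ and $2^b>N^{1/4}$ exist only if $M>N^{1/4}$. They contribute at most

$$\sum_{2^b>N^{1/4}}(N/2^b)^{1/3}\le CN^{1/4}=CN\varphi_N(M).$$

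Blocks with $N/2^b<D$ exist only if $MD>N$. There are at most $2J$ of them, and each contributes at most $3D^{1/3}$. Adding the three bounds completes the proof. ■
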